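# Pseudo-Bayesian Quantile Regression under General Priors: Posterior Approximation without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Posterior inference for quantile regression is commonly based on the asymmetric Laplace working likelihood. Under shrinkage, its distributional theory has been confined to two special priors, fewer than $n^{1/2}$ covariates, and coefficients that are either zero or separated from zero. We prove an approximation theorem without these restrictions. For any prior, dimension and true coefficient vector, the posterior on a ball of radius $r$ around the truth is within $C(nr^3)^{1/2}$, in expected total variation, of the posterior formed from a Gaussian likelihood and the same prior. The bound is attained, so $n^{-1/3}$ is the critical contraction rate. We verify such contraction for a class that contains the clipped absolute, horseshoe and spike-and-slab priors. For the last two, the number of covariates may far exceed the sample size. We also give conditions under which sandwich intervals from posterior moments remain valid in the presence of weak signals.

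*Key words and phrases:* Bernstein–von Mises theorem, change of measure, high dimension, shrinkage prior, weak signal, working likelihood.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates affect different parts of a response distribution. Its sampling variance depends on an unknown conditional density, which makes inference difficult. One remedy is to sample from the posterior under an asymmetric Laplace working likelihood and then correct the posterior variance (Yu and Moyeed, 2001; Chernozhukov and Hong, 2003; Yang et al., 2016).

Li and He (2024) showed that this approach adapts to sparsity. Their Theorem 3 concerns the clipped absolute (CA) prior with tuning parameter $\lambda$. It assumes that $s$ of the $p$ coefficients are active, that the active slopes exceed $\underline b$ in magnitude, and that the smallest eigenvalue $\theta_{\min}(D)$ of the design is at least of order $1/p$. If

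$$
s^4p^2\log^2n=o(n),\qquad \frac{s^{1/2}p\log^{3/2}p}{n^{1/2}}\ll\lambda\ll\min\{s^{-1/2},\ \underline b,\ \underline b\,\theta_{\min}^{1/2}(D)\},\tag{1.1}
$$

then the posterior is close in total variation to an oracle Gaussian law times a product of Laplace laws. Their supplement leaves the theory for general shrinkage priors as an open problem.

The oracle limit is false when weak signals are present. We replace it by an approximation that keeps the prior and makes only the likelihood Gaussian. Our findings are as follows.

1. On a ball of radius $r$, the approximation error is at most $C(nr^3)^{1/2}$, where $C$ does not depend on the prior, the dimension or the true coefficients. This bound cannot be improved.
2. An effective dimension $d_n$, defined for any prior, controls contraction. A consistent posterior admits the approximation whenever $d_n^3=o(n)$.
3. For suitably tuned horseshoe, Student and spike-and-slab priors, the approximation holds for $k$-sparse coefficients when $k^3\log^3(np)=o(n)$, with no lower bound on the signals. For the CA prior and separated signals, it gives the limit of Li and He (2024) under conditions weaker than (1.1).
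4. For an unpenalized coefficient that satisfies an orthogonality condition, the adjusted posterior interval is valid without separation of the other coefficients.

Several earlier results are related to ours. Castillo et al. (2015) obtained a Gaussian mixture approximation without separation, and Song and Liang (2017) treated general shrinkage priors, both for a likelihood that is already Gaussian. The oracle approximations of Atchadé and Bhattacharyya (2019) and Li and Lu (2026) require a smooth likelihood and separated signals. For high-dimensional Bayesian quantile regression, Wu et al. (2026) study selection consistency. Shang and Cheng (2018) used the posterior under a quadratic log-likelihood as an approximation in smooth nonparametric models. Spokoiny (2022) and Katsevich (2025) bound the error of the Laplace approximation for smooth posterior densities. Our loss is not smooth, and our main theorem imposes no smoothness or entropy condition on the prior.

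Section 2 defines the two posteriors. Section 3 treats general priors, Section 4 treats shrinkage priors, and Section 5 discusses limitations. All proofs are in Sections S1–S5.

## 2. Problem setup

### 2.1 The model

Fix $\tau\in(0,1)$. We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)\in\mathbb R^p\times\mathbb R$, where

$$
\epsilon=Y-X^\top\beta^0,\qquad \mathrm{pr}(\epsilon\le0\mid X)=\tau .
$$

An intercept, if present, is one of the $p$ coordinates. Let $f_X$ be the conditional density of $\epsilon$ given $X$, and put $D=\mathrm E(XX^\top)$ and $G=\mathrm E\{f_X(0)XX^\top\}$. The dimension $p$, the vector $\beta^0$ and the law of $(X,Y)$ may all change with $n$.

### 2.2 The posterior and its Gaussian counterpart

A prior is a nonrandom Borel measure $\pi$ on $\mathbb R^p$ that is finite on bounded sets. It may be improper and may depend on $n$. With $\rho_\tau(u)=u\{\tau-1(u\le0)\}$ and $L_n(\beta)=\sum_i\rho_\tau(y_i-x_i^\top\beta)$, the posterior is

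$$
\Pi(\mathrm d\beta)\propto\exp\{-L_n(\beta)\}\,\pi(\mathrm d\beta).
$$

Write $\delta=\beta-\beta^0$ and $Z=\sum_i\{\tau-1(\epsilon_i\le0)\}x_i$. We compare $\Pi$ with

$$
\Gamma(\mathrm d\beta)\propto\exp\left(Z^\top\delta-\frac n2\delta^\top G\delta\right)\pi(\mathrm d\beta).
$$

This is the posterior obtained by treating $\beta^0+(nG)^{-1}Z$ as one observation from $\mathrm N\{\beta,(nG)^{-1}\}$.

## 3. Posterior inference under a general prior

### 3.1 Notation

Let $\|u\|_G=(u^\top Gu)^{1/2}$ and $\mathcal B(r)=\{\|\delta\|_G\le r\}$. We write $\Pi_r$ and $\Gamma_r$ for the two posteriors under the restriction of $\pi$ to $\mathcal B(r)$. For probability measures, $P[h]=\int h\,\mathrm dP$, $\|P-P'\|_{TV}=\int|\mathrm dP-\mathrm dP'|$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Index sets used as subscripts denote subvectors and submatrices. The $j$th unit vector is $e_j$, and $\theta_{\min}$ denotes the smallest eigenvalue.

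We write $a_n\ll b_n$ for $a_n=o(b_n)$. The positive constants $c$ and $C$ depend only on $\tau$ and the constants in the assumptions. Throughout, $K\ge1$ is fixed.

### 3.2 Posterior asymptotics

**Assumption 1** (Covariates). The matrix $D$ is positive definite, and $\mathrm{pr}(|u^\top D^{-1/2}X|\ge K_0t)\le2e^{-t}$ for all unit vectors $u$ and all $t>0$.

**Assumption 2** (Conditional densities). Almost surely, $f_X(0)\ge\underline f>0$, and for all $u$ we have $f_X(u)\le\overline f$ and $|f_X(u)-f_X(0)|\le L_0|u|$.

Both assumptions are implied by those in Theorem 3 of Li and He (2024). They do not restrict the dimension, the size of the eigenvalues of $D$, or $\beta^0$. Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $r_0\in(0,1)$ and $C$, depending only on $(\tau,K_0,\underline f,\overline f,L_0)$, for which part 1 holds.*

1. *Distributional approximation: for all $n$, $p$, $\beta^0$, $\pi$ and $0<r\le r_0$ with $\pi\{\mathcal B(r)\}>0$,*
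$$
\mathrm E\{\mathrm{KL}(\Pi_r\|\Gamma_r)+\mathrm{KL}(\Gamma_r\|\Pi_r)\}\le Cnr^3,\qquad \mathrm E\|\Pi_r-\Gamma_r\|_{TV}\le(Cnr^3)^{1/2}.
$$
*In particular, $\|\Pi-\Gamma\|_{TV}\to0$ in probability if both posteriors concentrate on $\mathcal B(r_n)$ for some $r_n\ll n^{-1/3}$.*

2. *Sharpness: let $\tau=1/2$ and $\beta^0=0$. Let $X$ consist of independent random signs, and let $\epsilon$ be an independent centered normal variable whose density at zero is one. Let $\pi$ be uniform on $\{re_1,\dots,re_p\}\subset\mathcal B(r)$. There are absolute constants $c',C'>0$ such that, if $n^{-1/2}\le r\le1$ and $p\ge C'ne^{nr^2}$, then*
$$
\mathrm E\|\Pi-\Gamma\|_{TV}\ge c'\min\{1,(nr^3)^{1/2}\}.
$$

The usual proof of such a result expands the loss uniformly over $\mathcal B(r)$, which restricts the dimension. We only average the remainder under the two posteriors. For this we combine the change-of-measure inequality of PAC-Bayesian analysis (Zhang, 2006; Catoni, 2007) with the fact that $\Gamma$ depends on the errors only through their signs.

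To apply Theorem 1 we need a contraction rate. Let $\xi_1,\dots,\xi_n$ be independent random signs, independent of the data, and let $W=\sum_i\xi_ix_i$. Define

$$
I_a(w)=\int\exp(w^\top\delta-an\|\delta\|_G^2)\,\pi(\mathrm d\beta),\qquad d(\pi)=\mathrm E\log\frac{I_{1/8}(2W)}{I_1(0)}.
$$

We call $d(\pi)$ the effective dimension. It is a randomized relative of the localized complexities of Catoni (2007), and it is of order $p$ for the flat prior.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $0<I_1(0)<\infty$, and $\max\{1,d(\pi)\}\le d_n=o(n)$. Suppose that $\Pi$ is proper with probability tending to one and that $\Pi\{\mathcal B(r_0)\}\to1$ in probability. Then the following hold in probability.*

1. *Rate of contraction: $\Pi\{\mathcal B(r_n)\}\to1$ and $\Gamma\{\mathcal B(r_n)\}\to1$ whenever $nr_n^2\gg d_n$.*
2. *Distributional approximation: if $d_n^3=o(n)$, then $\|\Pi-\Gamma\|_{TV}\to0$.*

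### 3.3 Confidence intervals without separation

Let $\mathcal T$ index at least one and at most $K$ unpenalized coefficients, such as an intercept and a treatment effect. Let $\check\beta$ and $\check\Sigma$ be the mean and covariance matrix of $\Pi$, and let $\widehat D=\sum_ix_ix_i^\top/n$. We apply the adjustment of Yang et al. (2016) to the unpenalized block:

$$
\check\Sigma_{adj}=n\tau(1-\tau)\check\Sigma_{\mathcal T}\widehat D_{\mathcal T}\check\Sigma_{\mathcal T}.
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and $\pi$ is the product of Lebesgue measure for $\beta_{\mathcal T}$ and any prior for the other coefficients. Let $j\in\mathcal T$ be such that $G^{-1}e_j$ is supported on $\mathcal T$. Suppose that, for some $n^{-1/2}\le r_n\ll n^{-1/4}$,*

$$
\Pi\big[(1+\|\delta\|_G^2)\,1(\|\delta\|_G>r_n)\big]=o_{\rm pr}(1/n).\tag{3.1}
$$

*Put $\sigma_j^2=\tau(1-\tau)e_j^\top G^{-1}DG^{-1}e_j$.*

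1. *Posterior mean: $n^{1/2}(\check\beta_j-\beta_j^0)/\sigma_j\to\mathrm N(0,1)$ in distribution.*
2. *Adjusted variance: if also $r_n\ll n^{-1/3}$, $\theta_{\min}(G)\ge1/K$ and $\max_lG_{ll}\le K$, then $n\check\Sigma_{adj}(j,j)/\sigma_j^2\to1$ in probability. Hence $\check\beta_j\pm z_{\alpha/2}\{\check\Sigma_{adj}(j,j)\}^{1/2}$ has coverage tending to $1-\alpha$.*

The condition on $G^{-1}e_j$ makes the prior flat along the least favorable direction, a notion familiar from semiparametric theory (Bickel and Kleijn, 2012). As an example, let $X=(1,T,V^\top)^\top$, where the treatment $T$ is independent of $V$, and suppose $f_X(0)=f_1(T)f_2(V)$. With $\bar t=\mathrm E\{Tf_1(T)\}/\mathrm Ef_1(T)$, the vector $G(-\bar t,1,0^\top)^\top$ is nonzero only in the treatment coordinate. The condition therefore holds when the intercept and the treatment are unpenalized. Without such a condition, one can turn to orthogonalized frequentist procedures (Belloni et al., 2019).

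## 4. Shrinkage priors with increasing dimensions

We now verify the hypotheses of Section 3. Let $\pi$ be flat for $\beta_{\mathcal T}$, and let the other coordinates be independent with a common symmetric measure $\nu$. For a tuning parameter $\lambda>0$, put

$$
\ell=n\lambda^2,\qquad\theta=\min\{1,\theta_{\min}(G)\}.
$$

We normalize $\nu$ so that its restriction $\nu_0$ to $[-\lambda,\lambda]$ is a probability measure.

**Assumption 3** (Shrinkage prior).

(i) For some $\varsigma=\varsigma_n\ge0$, we have $\int e^{tu}\nu_0(\mathrm du)\le e^{\varsigma^2t^2}$ whenever $|t|\le n\lambda/2$.

(ii) On $\{|u|>\lambda\}$, $\nu$ has a density $g\le n^{1/2}e^{-\ell/2}$, and $\log g$ is $(K/\lambda)$-Lipschitz on $(\lambda,\infty)$. Moreover, $g(\beta_j^0)\ge n^{1/2}e^{-K\ell}$ whenever $j\notin\mathcal T$ and $|\beta_j^0|>\lambda$.

**Assumption 4** (Dimension). We have $\max_jG_{jj}\le K$, and one of the following holds:

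(i) $p=o(n)$;

(ii) $\mathrm E\epsilon^2\le K$ and $p\log\int\exp\{n\lambda(|u|\wedge\lambda)/4\}\,\nu(\mathrm du)=o(n)$.

The bound on $G_{jj}$ fixes the scale of the covariates. It is also used in the proof of Theorem 3 of Li and He (2024).

Any $\beta^0$ splits into a strong part and a weak part. Define

$$
\mathcal S=\mathcal T\cup\{j:|\beta_j^0|\ge7\lambda(K/\theta)^{1/2}\},\qquad\mathcal N=\mathcal S^c,\qquad s=|\mathcal S|.
$$

Let $b$ equal $\beta^0$ on $\mathcal N$ and zero on $\mathcal S$, and set

$$
d_n=s+np\varsigma^2+n\|b\|_G^2.
$$

The three terms account for the strong signals, the width of the spike and the weak signals. Finally, let $\underline b=\min_{j\in\mathcal S\setminus\mathcal T}|\beta_j^0|$, and let $\Lambda$ be the Lipschitz constant of $\log g$ on $[\underline b/2,\infty)$. Conditions on $\underline b$ and $\Lambda$ are void if $\mathcal S=\mathcal T$.

**Theorem 4.** *Suppose Assumptions 1–4 hold, $\ell\theta\gg\log(2p/\theta)$, $s\lambda^2\to0$ and $d_n=o(n)$. Then $\Pi$ is proper with probability tending to one, and the following hold in probability.*

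1. *Rate of contraction: $\Pi\{\mathcal B(r_n)\}\to1$ whenever $nr_n^2\gg d_n$. Condition (3.1) holds whenever $nr_n^2\gg d_n+\log n$, provided that either Assumption 4(i) holds or*
$$
\log\left\{1+\|\beta^0\|_\infty+\int u^2\nu(\mathrm du)\right\}=o(n).\tag{4.1}
$$

2. *Distributional approximation: if $d_n^3=o(n)$, then $\|\Pi-\Gamma\|_{TV}\to0$.*

3. *Product form: suppose $s^3=o(n)$, $np\varsigma^2\to0$, $n\|b\|_G^2=O(1)$, $n\theta\underline b^2\gg s$ and $\Lambda^2s^2\ll n\theta$. Then*
$$
\left\|\Pi-\mathrm N\{\bar\beta_{\mathcal S},(nG_{\mathcal S})^{-1}\}\otimes\nu_0^{\otimes\mathcal N}\right\|_{TV}\to0,\qquad
\bar\beta_{\mathcal S}=\beta_{\mathcal S}^0+G_{\mathcal S}^{-1}\left(\frac{Z_{\mathcal S}}n+G_{\mathcal S,\mathcal N}\beta^0_{\mathcal N}\right).
$$
*If $b=0$ and $s^3\log^2n=o(n)$, then $\bar\beta_{\mathcal S}$ can be replaced by the oracle quantile regression estimator $\tilde\beta_{\mathcal S}$.*

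Parts 1 and 2 require neither exact sparsity nor separation. Part 3 shows why the oracle limit cannot hold in this generality. A nonzero coefficient of order $n^{-1/2}$ is absorbed by the spike, and it shifts the strong coefficients with which it is correlated. This agrees with the behavior of post-selection estimators (Leeb and Pötscher, 2005).

We consider two groups of examples. The CA prior is $\nu(\mathrm du)\propto\exp\{-n\lambda(|u|\wedge\lambda)\}\,\mathrm du$. By a *sparse prior* we mean one of the following:

- the horseshoe prior (Carvalho et al., 2010) with global scale $e^{-\ell}$;
- a Student prior with scale $e^{-\ell}$ and fixed degrees of freedom $q\ge1$;
- a mixture of a point mass at zero and a standard Laplace law, with weight $e^{-\ell}$ on the latter.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\max_jG_{jj}\le K$.*

1. *Separated signals: use the CA prior, and suppose every nonzero penalized coefficient is at least $7\lambda(K/\theta)^{1/2}$ in magnitude. If*
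$$
s^3\log^2n=o(n),\qquad\left\{\frac{p+\theta^{-1}\log(2p/\theta)}n\right\}^{1/2}\ll\lambda\ll s^{-1/2},\tag{4.2}
$$
*then $\Pi$ is within $o_{\rm pr}(1)$ in total variation of the product of $\mathrm N\{\tilde\beta_{\mathcal S},(nG_{\mathcal S})^{-1}\}$ and independent centered Laplace laws with scale $1/(n\lambda)$.*

2. *Arbitrary signals: suppose the eigenvalues of $G$ lie in $[1/K,K]$ and $\sum_j\min\{1,(\beta_j^0/\lambda)^2\}\le k$, where $k\ge1$. Then $\|\Pi-\Gamma\|_{TV}\to0$ in probability*
   - *for the CA prior, if $\ell\gg\log(2p)$ and $k\ell+p/\ell=o(n^{1/3})$;*
   - *for a sparse prior, if $\ell\gg\log(np)$, $k\ell=o(n^{1/3})$, $\|\beta^0\|_\infty\le\ell$ and $\mathrm E\epsilon^2\le K$.*

   *For the CA prior, the point-mass mixture and the Student prior with $q>2$, these conditions also give (3.1) with some $r_n\ll n^{-1/3}$.*

When $p\to\infty$ and $\theta_{\min}(D)$ is at least of order $1/p$, (1.1) implies every condition of part 1. Thus part 1 recovers the approximation in Theorem 3 of Li and He (2024). With bounded $s$, fixed signals and a well-conditioned design, it allows any $p=o(n)$.

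Part 2 covers every $k$-sparse vector within the stated size bound, however small its nonzero entries are. Since $\beta^0$ may vary with $n$, the convergence is uniform over this class. For the sparse priors, an $\ell$ satisfying the two rate conditions exists whenever $k^3\log^3(np)=o(n)$.

## 5. Concluding remarks

Once the two posteriors contract faster than $n^{-1/3}$, the study of a prior in quantile regression reduces to its study under a Gaussian likelihood.

Some limitations remain. The sharpness statement concerns the class of all priors, and a particular prior may allow more. Priors estimated from the same data, including the adaptive lasso prior of Li and He (2024), are not covered. Hierarchical priors on $\beta$ fall under Theorems 1–3, but we have verified contraction only for the product priors of Section 4.

# Supplementary Material

## S1. Some preliminary results

Write $t_i=x_i^\top\delta$ and

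$$
M(\delta)=L_n(\beta^0+\delta)-L_n(\beta^0),\qquad Q(\delta)=-Z^\top\delta+\frac n2\|\delta\|_G^2,\qquad R=M-Q.
$$

Let $h_i'(u)=1(\epsilon_i\le u)-1(\epsilon_i\le0)$ and $h_i(t)=\int_0^th_i'(u)\,\mathrm du$. The identity of Knight (1998) gives $R(\delta)=\sum_ih_i(t_i)-n\|\delta\|_G^2/2$. We have

$$
|h_i'(t)|\le1(|\epsilon_i|\le|t|),\qquad0\le h_i(t)\le|t|\,1(|\epsilon_i|\le|t|).\tag{S1}
$$

Since $\underline fD\preceq G\preceq\overline fD$, Assumption 1 and Hölder's inequality give a constant $c_0\in(0,1)$ such that

$$
\mathrm E\{|X^\top u|^k|X^\top v|^le^{c_0|X^\top u|}\}\le C\qquad(\|u\|_G,\|v\|_G\le1;\ 0\le k,l\le4).\tag{S2}
$$

Assumption 2 and (S2) give

$$
|\mathrm E\{h_i'(t)\mid x_i\}-f_{x_i}(0)t|\le L_0t^2,\qquad|\mathrm ER(\delta)|\le Cn\|\delta\|_G^3.\tag{S3}
$$

We fix $r_0\le c_0/2$ small enough that

$$
n\|\delta\|_G^2/4\le\mathrm EM(\delta)\le n\|\delta\|_G^2\quad\text{on }\mathcal B(r_0).\tag{S4}
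$$

Let $\mathcal F$ be generated by the pairs $\{x_i,1(\epsilon_i\le0)\}$. Then $\Gamma_r$ is $\mathcal F$-measurable. Given $\mathcal F$, the errors are independent with densities at most $\overline f/\min(\tau,1-\tau)$, so

$$
\mathrm{pr}(|\epsilon_i|\le|t|\mid\mathcal F)\le C|t|.\tag{S5}
$$

For a random variable $U$, we use the following bound, both conditionally and unconditionally:

$$
\log\mathrm Ee^{U-\mathrm EU}\le\mathrm E(e^U-1-U)\le\mathrm E(U^2e^{|U|}).\tag{S6}
$$

**Lemma 1.** *For probability measures $P,\mu$ and bounded $h$, we have $P[h]\le\mathrm{KL}(P\|\mu)+\log\mu[e^h]$. If $P$ and $h$ are random and $\mu$ is a nonrandom measure on $\mathcal B(r)$, then*
$$
\mathrm EP[h]\le\mathrm E\,\mathrm{KL}(P\|\mu)+\sup_{\delta\in\mathcal B(r)}\log\mathrm Ee^{h(\delta)}.
$$

*Proof.* The first statement is the Donsker–Varadhan inequality (Boucheron et al., 2013, Chapter 4). The second follows from Jensen's inequality and Fubini's theorem. □

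The next lemma is a version of the contraction principle of Ledoux and Talagrand (1991) for logarithms of integrals. Gaussian comparisons of this kind appear in Chatterjee (2005).

**Lemma 2.** *Let $\mu$ be a nonzero, nonrandom measure that is finite on bounded sets, and put $F(\varphi)=\log\int e^{\varphi(\delta)}\mathrm d\mu$. Let $\varphi(\delta)=\sum_i\psi(\epsilon_i,t_i)$, where $\psi(e,\cdot)$ is 1-Lipschitz and vanishes at zero. Then*
$$
F(0)\le\mathrm EF(\varphi-\mathrm E\varphi)\le\mathrm EF(2W^\top\delta).
$$

*Proof.* By monotone convergence we may assume that $\mu$ has bounded support. The first inequality is then Jensen's inequality.

Write $\psi_i(\delta)=\psi(\epsilon_i,t_i)$, and let $\psi_i^*$ be independent copies. Since $F$ is convex,
$$
\mathrm EF(\varphi-\mathrm E\varphi)\le\mathrm EF\Big\{\sum_i\xi_i(\psi_i-\psi_i^*)\Big\}\le\mathrm EF\Big(2\sum_i\xi_i\psi_i\Big).
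$$
Condition on everything except $\xi_i$, and absorb the other summands into a measure $\mu'$. The average over $\xi_i$ equals
$$
\frac12\log\iint\cosh\{2\psi_i(\delta)-2\psi_i(\delta')\}\,\mu'(\mathrm d\delta)\,\mu'(\mathrm d\delta').
$$
This does not decrease when $\psi_i(\delta)$ is replaced by $x_i^\top\delta$. We make this replacement for $i=1,\dots,n$ in turn. □

## S2. Proof of Theorem 1

### S2.1 Part 1 of Theorem 1

Let $\mu$ be the prior conditioned on $\mathcal B(r)$. All the functions integrated below are bounded on $\mathcal B(r)$ by integrable random variables. Step I bounds the divergence of each posterior from $\mu$. Step II uses this to control the $\mathcal F$-measurable part of $R$, and Step III treats the rest.

**Step I: Divergence from the prior.** By Lemma 1 and Jensen's inequality,
$$
\mathrm{KL}(\Pi_r\|\mu)=\Pi_r[-M]-\log\mu[e^{-M}]\le\tfrac12\mathrm{KL}(\Pi_r\|\mu)+\tfrac12\log\mu[e^{-2M}]+\mu[M].
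$$
The summands of $M$ are bounded by $|t_i|$. Hence (S2), (S4) and (S6) give $\log\mathrm Ee^{-2M(\delta)}\le Cnr^2$ and $\mathrm EM(\delta)\le nr^2$ on $\mathcal B(r)$. The same argument applies to $Q$ and $\Gamma_r$. Therefore
$$
\mathrm E\,\mathrm{KL}(\Pi_r\|\mu)+\mathrm E\,\mathrm{KL}(\Gamma_r\|\mu)\le Cnr^2.\tag{S7}
$$

**Step II: The conditional mean of the remainder.** Let $m_i=\mathrm E\{h_i(t_i)\mid\mathcal F\}$. By (S1) and (S5), $0\le m_i\le\min(|t_i|,Ct_i^2)$. Define
$$
R_1=\sum_i\{h_i(t_i)-m_i\},\qquad R_2=R-R_1,\qquad V=\sum_i\min(|t_i|,|t_i|^3).
$$
Take $\kappa=c_0/r$. For $\delta\in\mathcal B(r)$, (S2), (S3) and (S6) give
$$
\log\mathrm Ee^{\pm\kappa R_2}\le C\kappa nr^3+Cn\kappa^2\mathrm E(t_1^4e^{\kappa|t_1|})\le Cnr^2.
$$
Using $e^x-1\le xe^x$ for $x\ge0$, we also have
$$
\log\mathrm Ee^{\kappa V}\le n\kappa\,\mathrm E(|t_1|^3e^{\kappa|t_1|})\le Cnr^2.
$$
We apply Lemma 1 with (S7) and divide by $\kappa$. This yields
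$$
\max\{\mathrm E\Gamma_r[R_2],\ \mathrm E\Pi_r[-R_2],\ \mathrm E\Pi_r[V]\}\le Cnr^3.\tag{S8}
$$

**Step III: The conditionally centered remainder.** For $h\ge0$ we have $e^{-2h}-1+2h\le2\min(h,h^2)$. Thus (S1), (S5) and the first inequality in (S6) give a constant $C_1$ such that
$$
\mathrm E(e^{-2R_1-C_1V}\mid\mathcal F)\le1\quad\text{for every }\delta.
$$
Since $\Gamma_r$ is $\mathcal F$-measurable, it follows that
$$
\mathrm E\log\Gamma_r[e^{-2R_1-C_1V}]\le0,\qquad\mathrm E\Gamma_r[R_1]=0.\tag{S9}
$$

Let $\mathcal J=\mathrm{KL}(\Pi_r\|\Gamma_r)+\mathrm{KL}(\Gamma_r\|\Pi_r)$. Because $\mathrm d\Pi_r/\mathrm d\Gamma_r\propto e^{-R}$, we have $\mathcal J=\Gamma_r[R]-\Pi_r[R]<\infty$. Lemma 1, now with reference measure $\Gamma_r$, gives
$$
-2\Pi_r[R_1]\le\mathcal J+C_1\Pi_r[V]+\log\Gamma_r[e^{-2R_1-C_1V}].
$$
We insert this bound in $2\mathcal J=2\Gamma_r[R]-2\Pi_r[R]$ and subtract $\mathcal J$:
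$$
\mathcal J\le2\Gamma_r[R_1]+2\Gamma_r[R_2]-2\Pi_r[R_2]+C_1\Pi_r[V]+\log\Gamma_r[e^{-2R_1-C_1V}].
$$
By (S8) and (S9), $\mathrm E\mathcal J\le Cnr^3$. Pinsker's inequality gives $\|\Pi_r-\Gamma_r\|_{TV}^2\le\mathcal J$. The last assertion follows from $\|\Pi-\Pi_r\|_{TV}=2\Pi\{\mathcal B(r)^c\}$ and the same identity for $\Gamma$. □

### S2.2 Part 2 of Theorem 1

Here $G=I$, and Assumptions 1 and 2 hold with absolute constants.

**Step I: Reduction to product measures.** Condition on the errors. The variables $u_{ik}=x_{ik}\,\mathrm{sgn}(\epsilon_i)$ are independent random signs. With $a_i=\min(|\epsilon_i|,r)/2$, the masses of $re_k$ under $\Pi$ and $\Gamma$ are proportional to
$$
w_k=\prod_i\frac{e^{a_iu_{ik}}}{\cosh a_i},\qquad w_k'=\prod_i\frac{e^{ru_{ik}/2}}{\cosh(r/2)}.
$$
Both weights have conditional mean one and second moment at most $\{1+\tanh^2(r/2)\}^n\le e^{nr^2/4}$. Let $\bar w$ and $\bar w'$ be their averages over $k$. Then
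$$
\|\Pi-\Gamma\|_{TV}\ge\frac1p\sum_k|w_k-w_k'|-|\bar w-1|-|\bar w'-1|.
$$
Let $P$ and $P'$ be the laws of $n$ independent signs with means $\tanh a_i$ and $\tanh(r/2)$, respectively. Taking expectations gives
$$
\mathrm E\|\Pi-\Gamma\|_{TV}\ge\mathrm E\|P-P'\|_{TV}-2e^{nr^2/8}p^{-1/2}.\tag{S10}
$$

**Step II: Separating the product measures.** Let $N$ be the number of indices with $|\epsilon_i|\le r/2$, and suppose $N\ge1$. Put $q_1=\{1+\tanh(r/4)\}/2$ and $q_2=\{1+\tanh(r/2)\}/2$, so that $q_2-q_1\ge cr$. The number of positive signs among these $N$ indices is $\mathrm{Bin}(N,q_2)$ under $P'$. Under $P$ it is stochastically smaller than $\mathrm{Bin}(N,q_1)$. For every integer $m$, therefore,
$$
\|P-P'\|_{TV}\ge\int_{q_1}^{q_2}N\,\mathrm{pr}\{\mathrm{Bin}(N-1,q)=m\}\,\mathrm dq.
$$
There are at most $5N^{1/2}$ integers within $2N^{1/2}$ of $(N-1)q_1$. By Chebyshev's inequality they carry probability at least $3/4$ when $q_1\le q\le q_1+N^{-1/2}$. Averaging over them gives $\|P-P'\|_{TV}\ge c\min(1,N^{1/2}r)$.

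The variable $N$ is binomial with mean at least $cnr\ge c$. The Paley–Zygmund inequality gives $\mathrm{pr}(N\ge\mathrm EN/2)\ge c$. Hence $\mathrm E\|P-P'\|_{TV}\ge c\min\{1,(nr^3)^{1/2}\}\ge cn^{-1/4}$. For large $C'$, the last term of (S10) is at most half of this lower bound. □

## S3. Proof of other results in Section 3

### S3.1 Theorem 2

Lemma 2 gives $I_{1/8}(0)\le e^{d_n}I_1(0)$. Thus the part of $I_1(0)$ coming from outside $\mathcal B(r_0)$ is at most $e^{d_n-7nr_0^2/8}I_1(0)$. For large $n$,
$$
\int_{\mathcal B(r_0)}e^{-n\|\delta\|_G^2}\,\mathrm d\pi\ge I_1(0)/2.\tag{S11}
$$
Put $\overline M=M-\mathrm EM$. By (S4),
$$
\Pi_{r_0}[e^{n\|\delta\|_G^2/8}]\le\frac{\int_{\mathcal B(r_0)}e^{-\overline M-n\|\delta\|_G^2/8}\,\mathrm d\pi}{\int_{\mathcal B(r_0)}e^{-\overline M-n\|\delta\|_G^2}\,\mathrm d\pi}.
$$
Apply the upper bound of Lemma 2 to the numerator, and its lower bound with (S11) to the denominator. This gives $\mathrm E\log\Pi_{r_0}[e^{n\|\delta\|_G^2/8}]\le d_n+\log2$. In the same way,
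$$
\mathrm E\log\Gamma[e^{3n\|\delta\|_G^2/8}]=\mathrm E\log\{I_{1/8}(Z)/I_{1/2}(Z)\}\le d_n,
$$
and $\Gamma$ is almost surely proper. Both logarithms are nonnegative, so they are $O_{\rm pr}(d_n)$. Markov's inequality now gives
$$
\Pi_{r_0}\{\mathcal B(r_n)^c\}+\Gamma\{\mathcal B(r_n)^c\}\le\exp\{-nr_n^2/8+O_{\rm pr}(d_n)\}.\tag{S12}
$$
This proves part 1. For part 2, choose $(d_n/n)^{1/2}\ll r_n\ll n^{-1/3}$ and apply Theorem 1. □

### S3.2 Theorem 3

Put $r=r_n$, $\omega^2=e_j^\top G^{-1}e_j$, $v=G^{-1}e_j/\omega$ and $z_i=x_i^\top v$. Then $\|v\|_G=1$ and $v^\top G\delta=\delta_j/\omega$. Almost everywhere on each line parallel to $v$, the derivative of $M$ along $v$ is $n^{1/2}(\zeta+\eta)$, where
$$
\zeta=n^{1/2}v^\top G\delta-n^{-1/2}v^\top Z,\qquad\eta=n^{-1/2}\sum_iz_ih_i'(t_i)-n^{1/2}v^\top G\delta.
$$

**Step I: Bounding $\eta$.** Let $\eta_2=\mathrm E(\eta\mid\mathcal F)$ and $\eta_1=\eta-\eta_2$. On $\mathcal B(r)$, (S3) gives $|\mathrm E\eta_2|\le Cn^{1/2}r^2$. Also, $|\mathrm E\{h_i'(t_i)\mid\mathcal F\}|\le\min(1,C|t_i|)$. Hence (S2) and (S6) give $\log\mathrm E\exp(\pm c_0n^{1/2}\eta_2)\le Cnr^2$. Since $nr^2\ge1$, Lemma 1 and (S7) yield
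$$
\mathrm E\Pi_r[|\eta_2|]\le Cn^{1/2}r^2.
$$

For $\eta_1$, define $V'=\sum_i\min(z_i^2,n^{1/4})|t_i|$. Since $n^{1/4}r\to0$,
$$
\log\mathrm Ee^{V'}\le n\mathrm E(z_1^2|t_1|e^{n^{1/4}|t_1|})\le Cnr.
$$
Lemma 1 and (S7) then give $\mathrm E\Pi_r[V']\le Cnr$.

The event $\Omega=\{\max_i|z_i|\le n^{1/8}\}$ belongs to $\mathcal F$ and has probability tending to one. Let $\kappa=\{(1+nr^3)/r\}^{1/2}$, which is at most $2n^{1/4}$ for large $n$. On $\Omega$, (S1), (S5) and (S6) give
$$
\mathrm E\{\exp(\kappa|\eta_1|-C\kappa^2V'/n)\mid\mathcal F\}\le2.
$$
Lemma 1 with reference measure $\Gamma_r$, together with Theorem 1, now shows that
$$
\kappa\,\mathrm E\{1_\Omega\Pi_r[|\eta_1|]\}\le C(nr^3+1+\kappa^2r).
$$
Combining the two parts, $\Pi_r[|\eta|]=O_{\rm pr}(r^{1/2}+n^{1/2}r^2)$.

For all $\delta$ we have $|\eta|\le n^{-1/2}\sum_i|z_i|+n^{1/2}\|\delta\|_G$. Condition (3.1) therefore controls the complement of $\mathcal B(r)$, and we obtain
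$$
\Pi[|\eta|]=O_{\rm pr}(r^{1/2}+n^{1/2}r^2),\qquad
\|\mathrm{cov}_\Pi(n^{1/2}\delta,\eta)\|_G=O_{\rm pr}\{(nr^3)^{1/2}+nr^3\}+o_{\rm pr}(1).\tag{S13}
$$

**Step II: Integration by parts.** The prior is invariant under translation along $v$. With probability tending to one some $z_i$ is nonzero, and then $e^{-M}$ decays exponentially on each line parallel to $v$. Integrating by parts on these lines, as in Stein's identity, gives
$$
\Pi[\zeta+\eta]=0,\qquad\mathrm{cov}_\Pi(n^{1/2}\delta,\zeta+\eta)=v.
$$
The first identity and (S13) give $n^{1/2}(\check\beta_j-\beta_j^0)/\omega=n^{-1/2}v^\top Z+o_{\rm pr}(1)$. The leading term has variance $\tau(1-\tau)v^\top Dv=\sigma_j^2/\omega^2\in[c,C]$. Lyapunov's theorem proves part 1.

Let $\hat v=n\check\Sigma e_j/\omega$. If $nr^3\to0$, the second identity and (S13) give $\|\hat v-v\|_G=o_{\rm pr}(1)$. Under the conditions of part 2, this implies $\|\hat v_{\mathcal T}-v_{\mathcal T}\|_2=o_{\rm pr}(1)$. Moreover, $\|v\|_2\le K^{1/2}$ and $\widehat D_{\mathcal T}-D_{\mathcal T}=o_{\rm pr}(1)$. Since $v$ is supported on $\mathcal T$,
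$$
\frac{n\check\Sigma_{adj}(j,j)}{\sigma_j^2}=\frac{\hat v_{\mathcal T}^\top\widehat D_{\mathcal T}\hat v_{\mathcal T}}{v^\top Dv}\to1
$$
in probability. □

## S4. Proof of Theorem 4

Throughout this section $n$ is large. The hypotheses imply $\ell\theta\to\infty$ and $\log(2p)\ll\ell\ll n$. Letting $t\to0$ in Assumption 3(i) gives $\int u^2\mathrm d\nu_0\le2\varsigma^2$.

Put $\gamma=\delta+b$, so that $\gamma_{\mathcal S}=\delta_{\mathcal S}$ and $\gamma_{\mathcal N}=\beta_{\mathcal N}$. Define
$$
A=G_{\mathcal S}^{-1}G_{\mathcal S,\mathcal N},\qquad\widetilde G=G_{\mathcal N}-A^\top G_{\mathcal S}A,\qquad\tilde w=w_{\mathcal N}-A^\top w_{\mathcal S}\quad(w\in\mathbb R^p).
$$
The Schur complement satisfies $\widetilde G\succeq\theta I$. With $\bar\gamma=\gamma_{\mathcal S}+A\gamma_{\mathcal N}$,
$$
\|\gamma\|_G^2=\bar\gamma^\top G_{\mathcal S}\bar\gamma+\gamma_{\mathcal N}^\top\widetilde G\gamma_{\mathcal N},\qquad w^\top\gamma=w_{\mathcal S}^\top\bar\gamma+\tilde w^\top\gamma_{\mathcal N}.\tag{S14}
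$$
Let $\pi^\circ$ be the prior that is flat on $\mathcal S$ and equal to $\nu^{\otimes\mathcal N}$ on $\mathcal N$. Finally, set
$$
c_\pi=\prod_{j\in\mathcal S\setminus\mathcal T}g(\beta_j^0),\qquad P_n=c_\pi n^{-s/2}(\det G_{\mathcal S})^{-1/2},\qquad H_a(w)=\int e^{\tilde w^\top u-anu^\top\widetilde Gu}\,\nu^{\otimes\mathcal N}(\mathrm du).
$$

**Lemma 3.** *Fix $a\in(0,1]$. Let $w=2W$, or let $w=Z+nGb$ with $n\|b\|_G^2=O(1)$. Then $\mathrm E\log H_a(w)\le O(np\varsigma^2)+o(1)$.*

*Proof.* We have $H_a(w)\le\prod_{j\in\mathcal N}\chi(\tilde w_j)$, where $\chi(t)=\int e^{tu-an\theta u^2}\nu(\mathrm du)$. Since $\theta^{-1}\le\ell$, the region $|u|>\lambda$ contributes at most
$$
C\theta^{-1/2}e^{-\ell/2}e^{t^2/(4an\theta)}\le e^{-3\ell/8}e^{t^2/(4an\theta)}.
$$
The region $|u|\le\lambda$ contributes at most $e^{t^2/(4an\theta)}$, and at most $e^{\varsigma^2t^2}$ if $|t|\le n\lambda/2$. With $t_0=n\lambda(a\theta)^{1/2}/2$, it follows that
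$$
\log\chi(t)\le\varsigma^2t^2+e^{-\ell/4}+\{1+t^2/(4an\theta)\}\,1(|t|>t_0).
$$

Each $\tilde w_j$ equals $u_j^\top w$ for a nonrandom $u_j$ with $\|u_j\|_G^2=\widetilde G_{jj}\le K$. It is therefore a sum of $n$ independent, centered, uniformly sub-exponential variables, plus a constant of order $n^{1/2}$. Thus $\mathrm E\tilde w_j^4=O(n^2)$. Since $n^{1/2}\ll t_0\le n$, Bernstein's inequality gives $\mathrm{pr}(|\tilde w_j|>t_0)\le2e^{-c\ell\theta}$. By the Cauchy–Schwarz inequality,
$$
\mathrm E\log H_a(w)\le O(np\varsigma^2)+pe^{-\ell/4}+O(p\theta^{-1}e^{-c\ell\theta/2}).
$$
The last two terms vanish because $\ell\theta\gg\log(2p/\theta)$. □

### S4.1 Parts 1 and 2 of Theorem 4

Step I shows that $d(\pi)=O(d_n)$. Steps II and III show that the posterior mass outside $\mathcal B(r_0)$ is exponentially small.

**Step I: The effective dimension.** Let $J_a(w)=\int\exp(w^\top\gamma-an\|\gamma\|_G^2)\,\mathrm d\pi$. From
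$$
\|\gamma\|_G^2/2-\|b\|_G^2\le\|\delta\|_G^2\le2\|\gamma\|_G^2+2\|b\|_G^2
$$
we obtain
$$
I_{1/8}(w)\le e^{-w^\top b+n\|b\|_G^2/8}J_{1/16}(w),\qquad I_1(0)\ge e^{-2n\|b\|_G^2}J_2(0).\tag{S15}
$$

To bound $J_{1/16}$, use $\|\gamma\|_G^2/16\ge\|\gamma\|_G^2/32+\theta\|\gamma\|_2^2/32$. For $j\in\mathcal S\setminus\mathcal T$, consider the measure $e^{-n\theta\gamma_j^2/32}\nu(\mathrm d\beta_j)$. On $|\beta_j|>\lambda$ its density is at most
$$
g(\beta_j^0)\exp(K|\gamma_j|/\lambda-n\theta\gamma_j^2/32)\le g(\beta_j^0)e^{8K^2/(\ell\theta)}\le2g(\beta_j^0).
$$
On $|\beta_j|\le\lambda$ we have $|\gamma_j|\ge6\lambda(K/\theta)^{1/2}$. The mass of this region is therefore at most $e^{-K\ell}\le n^{-1/2}g(\beta_j^0)$.

As a function of $\gamma_j$ alone, $\exp(w^\top\gamma-n\|\gamma\|_G^2/32)$ is a Gaussian kernel whose supremum is at most $(nK)^{1/2}$ times its integral. We may thus replace the measure above by $Cg(\beta_j^0)\,\mathrm d\gamma_j$, one coordinate at a time. The resulting integral is with respect to $\pi^\circ$, and (S14) gives
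$$
J_{1/16}(w)\le C^sP_n\exp(8w_{\mathcal S}^\top G_{\mathcal S}^{-1}w_{\mathcal S}/n)\,H_{1/32}(w).\tag{S16}
$$

To bound $J_2(0)$ from below, use $\|\gamma\|_G^2\le2\gamma_{\mathcal S}^\top G_{\mathcal S}\gamma_{\mathcal S}+2\gamma_{\mathcal N}^\top G_{\mathcal N}\gamma_{\mathcal N}$ and restrict the integral to $\|\gamma\|_\infty\le\lambda$. By Jensen's inequality, the integral over $\gamma_{\mathcal N}$ is at least $e^{-8Knp\varsigma^2}$. On this set the prior density of $\gamma_{\mathcal S}$ is at least $c_\pi e^{-Ks}$. For $U\sim\mathrm N\{0,(8nG_{\mathcal S})^{-1}\}$, the inequality of Šidák (1967) gives
$$
\mathrm{pr}(\|U\|_\infty\le\lambda)\ge\prod_j\mathrm{pr}(|U_j|\le\lambda)\ge\{1-(8\ell\theta)^{-1}\}^s\ge2^{-s}.
$$
Hence
$$
J_2(0)\ge C^{-s}P_ne^{-8Knp\varsigma^2}.\tag{S17}
$$

We have $\mathrm EW=0$ and $\mathrm E(W_{\mathcal S}^\top G_{\mathcal S}^{-1}W_{\mathcal S})\le ns/\underline f$. Thus (S15)–(S17) and Lemma 3 give $d(\pi)=O(d_n)$.

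These bounds also control the normalizing constant. Hadamard's inequality and Assumption 3(ii) give $\log P_n\ge-Cs\ell-K\log n$, so $I_1(0)\ge e^{-o(n)}$. On $\mathcal B(r_0)$ we have $\mathrm E|\overline M(\delta)|\le Cn^{1/2}$. By (S4), (S11) and Jensen's inequality,
$$
\int e^{-M}\,\mathrm d\pi\ge\tfrac12I_1(0)\exp\{-O_{\rm pr}(n^{1/2})\}\ge e^{-o_{\rm pr}(n)}.\tag{S18}
$$

**Step II: Distant points in a sieve.** Under Assumption 4(i), let $\mathcal E=\mathbb R^p$. Otherwise let
$$
\mathcal E=\Big\{\beta:\sum_{j\notin\mathcal T}(|\beta_j|\wedge\lambda)\le12K/\lambda\Big\}.
$$
In the second case, at most $C/\lambda^2$ coordinates lie in $\mathcal S$ or have $|\beta_j|>\lambda$. The remaining coordinates have $\ell_1$ norm at most $12K/\lambda$. Hence $\|\gamma\|_1\le C(1+\|\gamma\|_G)/(\lambda\theta^{1/2})$ on $\mathcal E$.

Let $\mathcal K$ consist of the vectors $r_0\gamma/(2\|\gamma\|_G)$ with $\beta\in\mathcal E$ and $\|\gamma\|_G\ge r_0/2$. The function $M^*(\gamma)=M(\gamma-b)-M(-b)$ is convex. Its summands are 1-Lipschitz in $x_i^\top\gamma$ and vanish at zero. Since $\|b\|_G\to0$, (S4) gives $\mathrm EM^*\ge nr_0^2/20$ on $\mathcal K$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
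$$
\mathrm E\sup_{\mathcal K}|M^*-\mathrm EM^*|\le4\,\mathrm E\sup_{\mathcal K}|W^\top\gamma|.
$$
In case (i), the right side is at most $C(np)^{1/2}$. In case (ii), it is at most
$$
C\,\mathrm E\|W\|_\infty/(\lambda\theta^{1/2})\le Cn\{\log(2p)/(\ell\theta)\}^{1/2}.
$$
Both bounds are $o(n)$. Also, $|M(-b)|\le\sum_i|x_i^\top b|=o_{\rm pr}(n)$. By convexity, with probability tending to one,
$$
M(\delta)\ge cn\|\gamma\|_G\quad\text{and}\quad\|\gamma\|_G\ge r_0/2\qquad\text{on }\mathcal E\setminus\mathcal B(r_0).
$$

For each fixed $c>0$, we claim that $\int e^{-cn\|\gamma\|_G}\,\mathrm d\pi\le e^{o(n)}$. In case (i), $n\|\gamma\|_G\ge(n\theta)^{1/2}\|\gamma\|_1$. Each coordinate then contributes a factor of at most 2 by Assumption 3(ii), and $2^p=e^{o(n)}$. In case (ii), use $n\|\gamma\|_G\ge\|\gamma_{\mathcal T}\|_2$ and $\nu(\mathbb R)^p=e^{o(n)}$. Consequently, with probability tending to one,
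$$
\int_{\mathcal E\setminus\mathcal B(r_0)}(1+\|\delta\|_G^2)e^{-M}\,\mathrm d\pi\le e^{-cn}.\tag{S19}
$$

**Step III: The complement of the sieve.** Only case (ii) needs attention. Let $\mathbf X$ be the design matrix and $\boldsymbol\epsilon$ the error vector. With probability tending to one, $L_n(\beta^0)\le2Kn$ and $\theta_{\min}(\mathbf X_{\mathcal T}^\top\mathbf X_{\mathcal T})\ge cn\theta\to\infty$.

For fixed $\delta_{\mathcal T^c}$, let $\delta_{\mathcal T}^{ls}$ minimize $\|\boldsymbol\epsilon-\mathbf X\delta\|_2$. On the event just described,
$$
L_n(\beta)\ge\min(\tau,1-\tau)\|\boldsymbol\epsilon-\mathbf X\delta\|_2\ge\|\delta_{\mathcal T}-\delta_{\mathcal T}^{ls}\|_2.
$$
Hence $\int e^{-M}\,\mathrm d\beta_{\mathcal T}\le Ce^{2Kn}$. Moreover,
$$
1_{\mathcal E^c}\le e^{-3Kn}\prod_{j\notin\mathcal T}\exp\{n\lambda(|\beta_j|\wedge\lambda)/4\}.\tag{S20}
$$
Assumption 4(ii) now gives $\int_{\mathcal E^c}e^{-M}\,\mathrm d\pi\le e^{-Kn+o(n)}$.

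Under (4.1), the same bound holds with the weight $1+\|\delta\|_G^2$. Indeed, $\|\delta\|_G^2\le Kp\|\delta\|_2^2$ and $\|\delta_{\mathcal T}^{ls}\|_2\le\|\boldsymbol\epsilon\|_2+\|\mathbf X\|_F\|\delta_{\mathcal T^c}\|_2$, where $\|\cdot\|_F$ is the Frobenius norm. The weight thus multiplies the bound on the $\beta_{\mathcal T}$-integral by $O_{\rm pr}(np^2)(1+\|\delta_{\mathcal T^c}\|_2^2)$. When we integrate against (S20), the last factor costs at most
$$
Cp\,e^{\ell/4}\nu(\mathbb R)\left(1+\|\beta^0\|_\infty^2+\int u^2\,\mathrm d\nu\right)=e^{o(n)}.
$$

Together with (S18) and (S19), these bounds show that $\Pi$ is proper and $\Pi\{\mathcal B(r_0)^c\}\le e^{-cn}$, with probability tending to one. Theorem 2 gives the contraction rate and part 2. The weighted bounds and (S12) give (3.1) when $nr_n^2\gg d_n+\log n$. □

### S4.2 Part 3 of Theorem 4

**Step I: The product form.** Here $d_n=O(s)$. Put $w=Z+nGb$ and $\Delta=(nG_{\mathcal S})^{-1}w_{\mathcal S}$, so that $\Gamma\propto\exp(w^\top\gamma-n\|\gamma\|_G^2/2)\,\pi$. Let $\Gamma^\circ$ be the same posterior with prior $\pi^\circ$, and let $\Phi$ be the product law in the theorem.

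By (S14), under $\Gamma^\circ$ the vector $\gamma_{\mathcal N}$ has density $\exp(\tilde w^\top u-nu^\top\widetilde Gu/2)/H_{1/2}(w)$ with respect to $\nu^{\otimes\mathcal N}$. Given $\gamma_{\mathcal N}$, the law of $\gamma_{\mathcal S}$ is $\mathrm N\{\Delta-A\gamma_{\mathcal N},(nG_{\mathcal S})^{-1}\}$. The chain rule and the symmetry of $\nu_0$ give
$$
\mathrm{KL}(\Phi\|\Gamma^\circ)=\log H_{1/2}(w)+\frac n2\int u^\top G_{\mathcal N}u\,\mathrm d\nu_0^{\otimes\mathcal N}\le\log H_{1/2}(w)+Knp\varsigma^2.
$$
By Lemma 3 and Pinsker's inequality, $\|\Phi-\Gamma^\circ\|_{TV}\to0$ in probability.

Choose $r\gg(s/n)^{1/2}$ such that $r\theta^{-1/2}\ll\underline b$ and $\Lambda r(s/\theta)^{1/2}\to0$. The hypotheses allow this choice. Since $\mathrm E\Phi[n\|\delta\|_G^2]=O(s)$, both $\Phi$ and $\Gamma^\circ$ concentrate on $\mathcal B(r)$. So does $\Gamma$, by (S12).

On $\mathcal B(r)$ we have $|\beta_j|\ge\underline b/2$ for $j\in\mathcal S\setminus\mathcal T$, and $\|\delta_{\mathcal S}\|_1\le r(s/\theta)^{1/2}$. Hence $\mathrm d\pi/\mathrm d\pi^\circ=c_\pi\{1+o(1)\}$ uniformly on this ball. It follows that $\|\Gamma-\Gamma^\circ\|_{TV}\to0$ in probability. Part 2 then gives $\|\Pi-\Phi\|_{TV}\to0$.

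**Step II: Centering at the oracle estimator.** Suppose $b=0$ and $s^3\log^2n=o(n)$. We use a standard increment argument, as in He and Shao (2000). All vectors in this step are supported on $\mathcal S$.

Choose $r\gg(s/n)^{1/2}$ with $rs\log n\to0$ and $n^{1/2}r^2\to0$. For $\|\delta\|_G\le r$ and $\|u\|_G\le n^{-1/2}$, put $\Xi=R(\delta+u)-R(\delta)$. By (S2) and (S3), $|\mathrm E\Xi|\le Cn^{1/2}r^2$. The random summands of $\Xi$ are bounded by $|x_i^\top u|\,1(|\epsilon_i|\le|t_i|+|x_i^\top u|)$. Thus (S2) and (S6) give
$$
\log\mathrm Ee^{\kappa(\Xi-\mathrm E\Xi)}\le C\kappa^2r\qquad(|\kappa|\le c_0n^{1/2}).
$$
The pairs $(\delta,u)$ have an $n^{-3}$-net of log-cardinality at most $Cs\log n$. Taking $|\kappa|=(s\log n/r)^{1/2}=o(n^{1/2})$ shows that the maximum of $|\Xi-\mathrm E\Xi|$ over the net is $O_{\rm pr}\{(rs\log n)^{1/2}\}$. On the unit ball, $R$ is Lipschitz for $\|\cdot\|_G$ with constant $O_{\rm pr}(ns^{1/2})$. Therefore $\sup|\Xi|=o_{\rm pr}(1)$.

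With probability tending to one, $\|\Delta\|_G\le r$. Uniformly over $\|u\|_G\le n^{-1/2}$, we then have
$$
M(\Delta+u)-M(\Delta)=\frac n2\|u\|_G^2+o_{\rm pr}(1).
$$
By convexity, every minimizer of $M$ over vectors supported on $\mathcal S$ is within $o_{\rm pr}(n^{-1/2})$ of $\Delta$ in $\|\cdot\|_G$. Such a shift changes the Gaussian factor by $o_{\rm pr}(1)$ in total variation. □

## S5. Proof of Corollary 1

**Step I: The CA prior.** Here $\nu_0$ is the Laplace law with scale $1/(n\lambda)$, conditioned on $[-\lambda,\lambda]$. Conditioning reduces the mean of $\cosh(tu)$. For $|t|\le n\lambda/2$ this mean is therefore at most $\{1-t^2/(n\lambda)^2\}^{-1}\le\exp\{2t^2/(n\lambda)^2\}$. The density $g$ is constant, with
$$
n^{-1/2}g=\frac{\ell^{1/2}e^{-\ell}}{2(1-e^{-\ell})}\in[e^{-\ell},e^{-\ell/2}]
$$
for large $\ell$. Thus Assumption 3 holds with $np\varsigma^2=2p/\ell$ and $\Lambda=0$.

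In part 1 we have $b=0$, $p\ll\ell\ll n$ and $n\theta\underline b^2\ge\ell\gg s$. Part 3 of Theorem 4 therefore applies. Removing the conditioning from the Laplace factors changes their product by at most $2pe^{-\ell}\to0$ in total variation. This proves part 1.

**Step II: The sparse priors.** Since $\ell\gg\log(np)$, any fixed power of $n$, $p$ or $1/\lambda$ is $e^{o(\ell)}$. Each of the three probability laws satisfies $\int(|u|\wedge1)\,\mathrm d\nu\le C\ell e^{-\ell}$. The normalizing factor is therefore $1+O(e^{-\ell/2})$. For $|u|\le\lambda$ and $|t|\le n\lambda/2$ we have $\cosh(tu)\le1+t^2u^2e^{\ell/2}$, which gives Assumption 3(i) with $\varsigma^2=e^{-\ell/4}$. The inequality
$$
\exp\{n\lambda(|u|\wedge\lambda)/4\}\le1+ne^{\ell/4}(|u|\wedge1)
$$
gives Assumption 4(ii).

On $|u|>\lambda$, the Student density is of order $e^{-q\ell}|u|^{-1-q}$, and its logarithmic derivative is at most $(1+q)/|u|$ in magnitude. The same holds for the horseshoe with $q=1$, because its standard density is proportional to $\int_0^\infty e^{-t}(t+u^2/2)^{-1}\,\mathrm dt$. For the point-mass mixture, $g$ is proportional to $e^{-\ell-|u|}$. As $\|\beta^0\|_\infty\le\ell$, Assumption 3(ii) holds in all three cases after enlarging $K$.

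**Step III: Arbitrary signals.** Under the conditions of part 2, $s\le K+k$ and $\|b\|_G^2\le Ck\lambda^2$. Hence $d_n\le C(k\ell+np\varsigma^2)=o(n^{1/3})$ and $s\lambda^2\to0$. For the CA prior, $p=\ell\cdot(p/\ell)=o(n^{2/3})$, so Assumption 4(i) holds. Part 2 of Theorem 4 gives the approximation.

Condition (4.1) holds for the point-mass mixture and for the Student prior with $q>2$. The last assertion follows from part 1 of Theorem 4 by choosing $d_n+\log n\ll nr_n^2\ll n^{1/3}$. □

## Bibliography

Atchadé, Y. and A. Bhattacharyya (2019). An approach to large-scale quasi-Bayesian inference with spike-and-slab priors. arXiv:1803.10282.

Belloni, A., V. Chernozhukov, and K. Kato (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *Journal of the American Statistical Association 114*, 749–758.

Bickel, P. J. and B. J. K. Kleijn (2012). The semiparametric Bernstein–von Mises theorem. *The Annals of Statistics 40*, 206–237.

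Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Carvalho, C. M., N. G. Polson, and J. G. Scott (2010). The horseshoe estimator for sparse signals. *Biometrika 97*, 465–480.

Castillo, I., J. Schmidt-Hieber, and A. van der Vaart (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics 43*, 1986–2018.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. arXiv:0712.0248.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. *Journal of Econometrics 115*, 293–346.

He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis 73*, 120–135.

Katsevich, A. (2025). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

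Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics 26*, 755–770.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica 46*, 33–50.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: Facts and fiction. *Econometric Theory 21*, 21–59.

Li, H. and X. Lu (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Li, Y. and X. He (2024). Pseudo-Bayesian approach for quantile regression inference: Adaptation to sparsity. *Statistica Sinica 34*, 793–815, with Supplementary Material. Condition (1.1) is quoted from the preprint, arXiv:2111.00642.

Shang, Z. and G. Cheng (2018). Gaussian approximation of general nonparametric posterior distributions. arXiv:1411.3686.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association 62*, 626–633.

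Song, Q. and F. Liang (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.

Spokoiny, V. (2022). Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038.

Wu, J., S. Qin, and A. G. Zhang (2026). PC-LeanQR: Partially collapsed lean Gibbs sampling for high-dimensional quantile regression. arXiv:2612.40790.

Yang, Y., H. J. Wang, and X. He (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *International Statistical Review 84*, 327–344.

Yu, K. and R. A. Moyeed (2001). Bayesian quantile regression. *Statistics & Probability Letters 54*, 437–447.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory 52*, 1307–1321.
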